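\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Error Bound for Scalar ODE-Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential equations are often learned from sampled trajectories by training a model through a numerical integrator. The model then absorbs the error of the integrator, even when it fits the data perfectly. For the scalar linear equation, Krishnapriyan, Queiruga, Erichson and Mahoney bound the error in the learned coefficient by $c\,\Delta t^p$, where $p$ is the order of the integrator and $\Delta t$ is the sampling step. We prove their theorem with one use of Taylor's theorem and one use of the mean value theorem. The proof covers every order, every step size and every real coefficient that fits the data. It needs no information about the roots of the fitting equation, and it gives an explicit constant and an exact formula for the error. A separate short argument proves a root estimate that the original proof assumes.
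\end{abstract}

\section*{Introduction}

Many physical processes run in continuous time but are recorded only at discrete times. Neural ordinary differential equations (ODE-Nets)~\cite{chen} model such records by adjusting a vector field until its numerical solution matches them. The result depends on the integrator, and a model that is accurate at its training step can be inaccurate at finer steps~\cite{queiruga,ott,kqem}.

Krishnapriyan, Queiruga, Erichson and Mahoney~\cite{kqem} quantify this effect for data $x_{n+1}=e^{\lambda\Delta t}x_n$ drawn from $\mathrm{d}x/\mathrm{d}t=\lambda x$, with $\lambda\in\mathbb{R}$. Their model is $\mathrm{d}x/\mathrm{d}t=wx$, and one integration step multiplies the state by $T_p(w\Delta t)$, where
\[
T_p(s)=\sum_{i=0}^{p}\frac{s^i}{i!}.
\]
Forward Euler, explicit midpoint and the classical Runge--Kutta scheme correspond to $p=1$, $2$ and $4$.

\begin{definition}[Exact fit]
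Given an integer $p\ge1$, a step $\Delta t>0$ and $\lambda\in\mathbb{R}$, a real number $w$ is an \emph{exact fit} if
\begin{equation}\label{eq:fit}
T_p(w\Delta t)=e^{\lambda\Delta t}.
\end{equation}
\end{definition}

Theorem~1 of~\cite{kqem} states that an exact fit $w$ and a perturbation $\tilde w=w+\varepsilon$ satisfy
\begin{equation}\label{eq:bound}
|w-\lambda|\le c\,\Delta t^p,\qquad |\tilde w-\lambda|\le c\,\Delta t^p+|\varepsilon|,
\end{equation}
with $c$ controlled by the Lipschitz constants $|\lambda|$ and $|w|$ of the two vector fields. The proof there locates the roots of Eq.~\eqref{eq:fit} case by case, and in one case it assumes the estimate that it needs.

Several other works address the same effect. Terakawa, Matsubara and Yaguchi~\cite{terakawa} derive the fitting equation for general Runge--Kutta schemes and observe that some of its roots do not approximate $\lambda$. Zhu, Jin, Zhu and Tang~\cite[Theorem~3.2]{zhu} prove an order-$p$ bound for small steps in the much broader setting of analytic vector fields, using inverse modified equations and complex analysis. Lu and Tsai~\cite{lu} and Farenga and Manzoni~\cite{farenga} relate the learned coefficient to the stability region of the integrator. Chuharski et al.~\cite{chuharski} compute the leading error for a Radau scheme.

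In this work, we avoid studying the roots by comparing the data with the \emph{exact flow of the learned model}. With $u=w\Delta t$ and $z=\lambda\Delta t$, Eq.~\eqref{eq:fit} says that
\[
e^u-e^z=e^u-T_p(u).
\]
The left side is $u-z$ times an exponential. The right side is $u^{p+1}/(p+1)!$ times another exponential. Dividing gives the theorem.

The viewpoint comes from backward error analysis~\cite[Chapter~IX]{hlw}, in which $\lambda=\Delta t^{-1}\log T_p(w\Delta t)$ is the coefficient of the modified equation for the learned model; see also~\cite{corless} for the linear test equation. The tools are classical. Our contribution is to use them to obtain Eq.~\eqref{eq:bound} in a few lines, for all roots and all step sizes.

\section*{Results and Discussion}

Write $L=\max(|\lambda|,|w|)$ for the larger Lipschitz constant. Theorem~\ref{thm:main} establishes Eq.~\eqref{eq:bound} for every exact fit, with $c=4L^{p+1}$. This is the full theorem of~\cite{kqem}. Corollary~\ref{cor:lead} recovers what the original proof shows in addition for its chosen root: a constant free of $w$, and the leading term. Theorem~\ref{thm:largest} goes further and removes the assumption made in that proof. It is not needed for Theorem~\ref{thm:main}.

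\subsection*{Two Example Integrators}

The closed forms for $p=1,2$ (see~\cite{terakawa,kqem}) show what the constant must depend on.

\paragraph{Forward Euler.}
The only exact fit is $w=(e^{\lambda\Delta t}-1)/\Delta t$. For $\lambda>0$ it grows exponentially with $\Delta t$. A constant that does not involve $w$ therefore cannot be uniform over all step sizes.

\paragraph{Explicit midpoint.}
Exact fits exist when $\lambda\Delta t\ge-\log2$, and they are
\[
w_\pm=\frac{-1\pm\sqrt{2e^{\lambda\Delta t}-1}}{\Delta t}.
\]
As $\Delta t\to0$, we have $w_+\to\lambda$ and $w_-\sim-2/\Delta t$. A bound for every exact fit must therefore involve $|w|$, even for small steps, and a bound free of $w$ must select a root. At $\lambda\Delta t=-\log2$ the two roots merge and $|w|/|\lambda|=1/\log2\approx1.44$. Theorem~\ref{thm:largest} bounds this ratio by $1.5$.

\subsection*{Comparison with Earlier Arguments}

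The proof in~\cite{kqem} takes the Taylor remainder at $z$ and writes
\[
K\cdot(u-z)=T_p(u)-T_p(z)=e^z-T_p(z),
\]
where $K$ is a divided difference of $T_p$. The work lies in keeping $K$ away from zero, and $K$ can vanish, for example at $p=2$, $z=0$, $u=-2$. That proof accordingly selects a root, applies Descartes' rule of signs, separates cases by the sign of $\lambda$ and the parity of $p$, and expands a double sum for $K$ in powers of $\Delta t$. For even $p$ and $\lambda<0$, it also assumes that $|w|\le a|\lambda|$ for some constant $a$.

One could instead invert $T_p$ near the origin with the implicit function theorem, the tool that~\cite{lu} uses to study noisy data. This treats one root, for sufficiently small steps.

Taking the remainder at $u$ replaces $K$ by a divided difference of the exponential. This is always positive and has an immediate lower bound, so all of the root analysis becomes unnecessary.

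\section*{Conclusion}

When a scalar ODE-Net fits its data exactly, the gap between the learned flow and the true flow equals the local error of the integrator on the learned equation. The bound of~\cite{kqem} follows directly, together with its leading coefficient. Like the original theorem, our results concern real scalar linear equations, and they do not determine which root an optimizer will find.

\section*{Methods}

\subsection*{Tools from Calculus}

For real $u$ and $z$, the mean value theorem and Taylor's theorem with Lagrange remainder give
\begin{equation}\label{eq:tools}
e^u-e^z=e^{\eta}(u-z),\qquad e^u-T_p(u)=e^{\xi}\frac{u^{p+1}}{(p+1)!},
\end{equation}
with $\eta$ between $z$ and $u$, and $\xi$ between $0$ and $u$, endpoints allowed. Theorem~\ref{thm:main} uses nothing else.

\subsection*{Error Analysis for Every Exact Fit}

\begin{theorem}\label{thm:main}
Let $w$ be any exact fit, let $\tilde w=w+\varepsilon$, and put $L=\max(|\lambda|,|w|)$. Then
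\begin{equation}\label{eq:exact}
w-\lambda=e^{\theta}\,\frac{w^{p+1}}{(p+1)!}\,\Delta t^p
\qquad\text{for some real $\theta$ with }|\theta|\le2L\Delta t,
\end{equation}
and Eq.~\eqref{eq:bound} holds with $c=4L^{p+1}$.
\end{theorem}

See Supplementary Note~1 for the proof.

\begin{remark}
In~\cite{kqem}, $c$ is described as proportional to the Lipschitz constants, and the leading term computed there is $|\lambda|^{p+1}/(p+1)!$. The power $p+1$ is forced: for $r>0$, the substitution $(\lambda,w,\Delta t)\mapsto(r\lambda,rw,\Delta t/r)$ preserves Eq.~\eqref{eq:fit} and multiplies $|w-\lambda|/\Delta t^p$ by $r^{p+1}$. On any range $L\le L_0$, Theorem~\ref{thm:main} does give a constant linear in $L$, namely $4L_0^pL$.
\end{remark}

The next statement shows that the order $p$ cannot be improved when $\lambda\ne0$.

\begin{corollary}\label{cor:lead}
Fix $p$, $\lambda$ and $a\ge1$. Exact fits with $|w|\le a|\lambda|$ satisfy Eq.~\eqref{eq:bound} with $c=4(a|\lambda|)^{p+1}$. Along any sequence of such fits with $\Delta t\to0$,
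\[
\frac{w-\lambda}{\Delta t^p}\longrightarrow\frac{\lambda^{p+1}}{(p+1)!}.
\]
\end{corollary}

See Supplementary Note~1 for the proof.

\begin{remark}
The corollary covers the roots treated in the proof in~\cite{kqem}, which takes $w$ to have the sign of $\lambda$ (and $w=0$ if $\lambda=0$). If $\lambda>0$, then $1+w\Delta t\le e^{\lambda\Delta t}$ gives $w\le\lambda e^{\lambda\Delta t}$, so $a=e^{\lambda\Delta t_0}$ works on any range $\Delta t\le\Delta t_0$. If $\lambda<0$ and $p$ is odd, Eq.~\eqref{eq:exact} gives $\lambda\le w<0$. If $\lambda<0$ and $p$ is even, $|w|\le a|\lambda|$ is the assumption made there.
\end{remark}

\subsection*{Error Analysis for the Largest Exact Fit}

That last assumption is always true of the largest real root, with $a=1+1/p$. This holds at every step size for which a real root exists.

\begin{theorem}\label{thm:largest}
Suppose that an exact fit exists, and let $w$ be the largest one. Then Eq.~\eqref{eq:bound} holds with
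\[
c=4e^{|\lambda|\Delta t}\,\frac{|\lambda|^{p+1}}{(p+1)!}.
\]
If $\lambda<0$, then also $(1+1/p)\lambda\le w<0$.
\end{theorem}

See Supplementary Note~2 for the proof.

\appendix

\section*{Supplementary Note 1: The bound for every exact fit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u=w\Delta t$ and $z=\lambda\Delta t$. Since $e^z=T_p(u)$, Eq.~\eqref{eq:tools} gives
\[
e^{\eta}(u-z)=e^u-e^z=e^u-T_p(u)=e^{\xi}\frac{u^{p+1}}{(p+1)!},
\qquad |\xi|,|\eta|\le L\Delta t.
\]
Dividing by $e^\eta\Delta t$ yields Eq.~\eqref{eq:exact} with $\theta=\xi-\eta$.

If $L\Delta t\le1$, then $e^\theta/(p+1)!\le e^2/2<4$, so $|w-\lambda|\le4L^{p+1}\Delta t^p$. Otherwise, $|w-\lambda|\le2L\le2L^{p+1}\Delta t^p$. Finally, $|\tilde w-\lambda|\le|w-\lambda|+|\varepsilon|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lead}]
We have $L\le a|\lambda|$, which gives the constant. Hence $w\to\lambda$ and $\theta\to0$ as $\Delta t\to0$, and Eq.~\eqref{eq:exact} gives the limit.
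\end{proof}

\section*{Supplementary Note 2: The bound for the largest exact fit}

\begin{proof}[Proof of Theorem~\ref{thm:largest}]
Put $u=w\Delta t$ and $z=\lambda\Delta t$. For Eq.~\eqref{eq:bound}, it suffices to show that $|u-z|\le4e^{|z|}|z|^{p+1}/(p+1)!$. Since $u$ is the largest real solution of $T_p(s)=e^z$, and $T_p(s)\to+\infty$ as $s\to+\infty$,
\begin{equation}\label{eq:right}
T_p(s)>T_p(u)=e^z\qquad\text{for all }s>u.
\end{equation}

Suppose that $z\ge0$. Then $T_p(z)\le e^z$, so $z\le u$ by Eq.~\eqref{eq:right}. Since $T_p'\ge1$ on $[0,\infty)$, Taylor's theorem gives
\[
0\le u-z\le T_p(u)-T_p(z)=e^z-T_p(z)\le e^z\frac{z^{p+1}}{(p+1)!}.
\]

Suppose that $z<0$. Then $u<0$, because $T_p\ge1$ on $[0,\infty)$. Equation~\eqref{eq:right} implies $T_p'(u)\ge0$. Together with the identity $T_p'(s)=T_p(s)-s^p/p!$, this gives
\begin{equation}\label{eq:lower}
T_p(s)\ge e^z\ge\frac{u^p}{p!}\qquad\text{for }u\le s\le0.
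\end{equation}
In particular, $g(s)=s-\log T_p(s)$ is defined on $[u,0]$. It satisfies
\[
g(0)=0,\qquad g(u)=u-z,\qquad g'(s)=\frac{s^p}{p!\,T_p(s)}.
\]
Cauchy's mean value theorem, applied to $g(s)$ and $s^{p+1}$, provides $\zeta\in(u,0)$ such that
\begin{equation}\label{eq:cauchy}
u-z=\frac{u^{p+1}}{(p+1)!\,T_p(\zeta)}.
\end{equation}
Dividing this equality by $u$ and applying Eq.~\eqref{eq:lower}, we find $1-z/u\le1/(p+1)$. Thus $|u|\le(1+1/p)|z|$, which is the stated root estimate. Substituting it and $T_p(\zeta)\ge e^z$ into Eq.~\eqref{eq:cauchy} yields
\[
|u-z|\le\Bigl(1+\frac1p\Bigr)^{p+1}e^{|z|}\frac{|z|^{p+1}}{(p+1)!}.
\]
The sequence $(1+1/p)^{p+1}$ is decreasing and equals $4$ at $p=1$, which completes the proof.
\end{proof}

\end{document}
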